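# The Uniform Approximation to the Conditional Distribution of Post-Model-Selection Estimators, and Normal Versus Non-Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leeb and Pötscher showed that, in a normal linear regression, the distribution of a post-model-selection estimator given the selected model is uniformly close to that of its known-variance version, even if the selected model is incorrect. We determine the error laws for which this remains true. We assume bounded regressors with a limiting design distribution, fixed critical values, and iid errors with mean zero, finite variance and a bounded density, and we condition on a non-zero proper submodel. Uniformity on all shrinking balls around the origin holds if and only if the errors have an exponential moment. Uniformity on a fixed ball holds if and only if, in addition, their cumulant generating function solves an explicit equation. For every design with an intercept, the only solution is the normal law. Without an intercept there are exceptions. From soliton solutions of the Korteweg–de Vries equation we construct non-normal errors for which the theorem holds verbatim in a weighing design.

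*Mathematics Subject Classification:* 62E10, 62E20, 62J05, 60F10

## 1 Introduction

Sen (1979) and Pötscher (1991) derived limit distributions of estimators computed after model selection. Conditioning on an incorrect model is harder, because the probability of selecting it tends to zero. Leeb and Pötscher (2000), henceforth LP, treated this case in linear regression. Their Theorem 4.2 states that the conditional distributions obtained with estimated and with known error variance merge in total variation, uniformly on bounded parameter sets. Leeb (2005) extended the result to linear predictors. Both papers assume normal errors, and Remark 6.6(ii) of LP leaves open how far that assumption can be relaxed.

Later work on non-normal errors does not settle this question:

- The uniform limit theory of Tibshirani et al. (2018) concerns selection events whose probabilities do not vanish.
- Tian and Taylor (2018) give one two-point law for which a truncated normal pivot fails under a rare selection event. They, and Panigrahi (2023), obtain positive results for rare events when selection is randomized and the data have exponential moments.

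We give necessary and sufficient conditions, design by design, under Assumptions D and E below. These require bounded regressors, a bounded error density and a finite variance, but no regularity of the tails. Conditional on a non-zero proper submodel, we show the following.

1. For *every* error law without an exponential moment, the approximation fails along some sequence of parameters tending to zero. For every other law it holds along all such sequences (Theorem 3.2).
2. It holds on a fixed ball around the origin exactly when an exponential moment exists and equation (5) is satisfied (Theorem 3.3). If the design has an intercept, or if the errors are symmetric, this happens *only for normal errors* (Theorem 3.4).
3. For other designs, the first non-zero cumulant beyond the variance of an exceptional law must have odd order. In a weighing design every odd order $k\ge3$ occurs (Theorem 4.1).

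The second result is an asymptotic relative of the classical characterizations of normality by independence or constant regression of linear and quadratic statistics; see Kagan, Linnik and Rao (1973).

Several tools are borrowed. Exponential tilting combined with a local limit theorem is standard; see Bahadur and Ranga Rao (1960) and Chaganty and Sethuraman (1993), and Csiszár (1984) for conditional limit theorems. That an arbitrary heavy-tailed law shows big-jump behaviour along suitable subsequences is an idea found in Foss and Korshunov (2007). Our examples use Crum's (1955) formula and the soliton tau function of Hirota (1971). For the reading of that function as a partition function of random signs, see Loutsenko and Spiridonov (2007).

Section 2 fixes the setting. Section 3 contains the necessary and sufficient conditions, and Section 4 the examples. Remarks and conclusions follow in Sections 5 and 6. The proofs are in the appendices.

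## 2 The Model and Estimators

Let $Y=X\theta+\epsilon$, with $X$ a non-stochastic $n\times P$ matrix of rank $P$, and $P$ fixed. Two assumptions are in force throughout.

**Assumption D.** The empirical distribution of the rows of $X$ converges weakly. The limit has a non-singular second moment matrix and a compact support that contains all rows.

**Assumption E.** The errors are iid with mean zero, variance one and a bounded density $f$ that does not depend on $n$.

Unit variance is only a normalization. If the errors are multiplied by $\sigma$, the distances studied below depend on $(\theta,\sigma)$ only through $\theta/\sigma$.

Write $x[p]$ and $x[\neg p]$ for the first $p$ and the last $P-p$ coordinates of $x$, and $|x|$ for the Euclidean norm. Let $Z=XB_n$, where $B_n$ is upper triangular with positive diagonal and $Z'Z=nI$. Then $B_n$ has a non-singular limit. The empirical distribution $\nu_n$ of the rows $z_i$ of $Z$ converges to a compactly supported $\nu$ with $\int zz'd\nu=I$, and $\max_i\operatorname{dist}(z_i,\operatorname{supp}\nu)\to0$. Put
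$$\eta=B_n^{-1}\theta,\qquad S=Z'\epsilon,\qquad \hat\sigma^2=\frac{|\epsilon|^2-|S|^2/n}{n-P}.$$
The test statistics of LP, with estimated and with known variance, are
$$T_j=\frac{n\eta_j+S_j}{\sqrt n\,\hat\sigma},\qquad T_j^*=\frac{n\eta_j+S_j}{\sqrt n}.$$
Fix critical values $0<c_j<\infty$. The selected order $\hat p$ is the largest $j$ with $|T_j|\ge c_j$, or zero if there is none. Define $\hat p^*$ in the same way from the $T_j^*$.

The least-squares estimator $\hat\theta(p)$ based on the first $p$ regressors satisfies
$$\sqrt n\,(\hat\theta(p)-E\hat\theta(p))=B_n[p]\,S[p]/\sqrt n,\tag{1}$$
where $B_n[p]$ is the leading $p\times p$ block of $B_n$. Let $F_{n,\theta}(\cdot|p)$ and $F^*_{n,\theta}(\cdot|p)$ be the cdfs of (1) given $\hat p=p$ and given $\hat p^*=p$, respectively. Set
$$d_n(\theta)=\|F_{n,\theta}(\cdot|p)-F^*_{n,\theta}(\cdot|p)\|_{TV},\qquad d_n^K(\theta)=\sup_u|F_{n,\theta}(u|p)-F^*_{n,\theta}(u|p)|.$$
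Both are set to one if a conditioning event is null; no result relies on this convention. Theorem 4.2 of LP says that, for normal errors, $\sup_{|\theta|\le r}d_n(\theta)\to0$ for every $r$.

*Cramér's condition* means that $K(u)=\log Ee^{u\epsilon_1}$ is finite near zero. In that case let $\kappa_j=K^{(j)}(0)$ and
$$\Lambda(t)=\int K(t'z)\,d\nu,\qquad V(t)=\int\big[K''(t'z)+K'(t'z)^2\big]d\nu-|\nabla\Lambda(t)|^2.\tag{2}$$
Define $\Lambda_n$ and $V_n$ likewise from $\nu_n$. The number $V(t)$ is the limit of $\hat\sigma^2$ when the density of $\epsilon_i$ is tilted by the factor $\exp(t'z_i\epsilon_i)$. Differentiation gives
$$\nabla V(t)=\int z\Big[K'''(t'z)+2K''(t'z)\big(K'(t'z)-z'\nabla\Lambda(t)\big)\Big]d\nu.\tag{3}$$
Finally, $W=\{t\in\mathbf R^P:t[p]=0\}$ is the space of omitted directions.

## 3 Conditions for Uniform Closeness

### 3.1 Limiting Conditional Distributions

Assume Cramér's condition. Consider parameters $\eta^{(n)}$ and vectors $t_n\in W$ such that
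$$\partial_j\Lambda_n(t_n)=-\eta_j^{(n)}\quad(j>p),\qquad t_n\to t.\tag{4}$$
After passing to a subsequence, the following limits exist in $[-\infty,\infty]$:
$$\ell_j=\lim\sqrt n\,t_{n,j},\qquad \alpha=\lim\alpha_n,\quad\text{where }\alpha_n=-\sqrt n\big(\eta_p^{(n)}+\partial_p\Lambda_n(t_n)\big).$$
Put $N=\sqrt n(S/n-\nabla\Lambda_n(t_n))$, $H=\nabla^2\Lambda(t)$ and $\beta=\sum_{j>p}c_j|t_j|$. By (1), the estimator is an invertible affine function of $N[p]$.

For $s>0$, let $\omega_s$ be the product over $j>p$ of the probability measures on $[-c_js,c_js]$ with densities proportional to $e^{-\ell_jy}$. If $\ell_j=\pm\infty$, the factor is point mass at $\mp c_js$. For $h\in\mathbf R^P$, let $g_{s,h}$ be the probability density on $\mathbf R^p$ proportional to
$$\mathbf 1\{|u_p-\alpha|\ge c_ps\}\int\phi_H\big((u,y)-h\big)\,\omega_s(dy),$$
where $\phi_H$ is the centered normal density with covariance matrix $H$. For $p=P$ there is no integration.

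**Proposition 3.1** *Assume Cramér's condition and let $1\le p\le P$. There is a $t_0>0$ such that the following holds whenever $|t|\le t_0$. Both selection events have positive probability for large $n$. The density of $N[p]$ given $\hat p^*=p$ converges in $L_1$ to $g_{1,0}$. Its density given $\hat p=p$ converges in $L_1$ to $g_{s,h}$, where*
$$s=V(t)^{1/2},\qquad h=\frac{\beta}{2s}\nabla V(t).$$
*If $K$ is finite on $\mathbf R$, no restriction on $t$ is needed.*

Estimating the variance thus has two effects. It rescales the excised interval, and it shifts the underlying normal density. For normal errors $V\equiv1$, and both effects disappear.

### 3.2 Shrinking and Fixed Neighborhoods

**Theorem 3.2** *Let $1\le p<P$. The following are equivalent.*

*(i) Cramér's condition holds.*

*(ii) $\sup_{|\theta|\le r_n}d_n(\theta)\to0$ for every sequence $r_n\to0$.*

*(iii) $\sup_{|\theta|\le r_n}d_n^K(\theta)\to0$ for every sequence $r_n\to0$.*

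In particular, finite moments of all orders are not enough.

**Theorem 3.3** *Let $1\le p<P$. The following are equivalent.*

*(i) Cramér's condition holds, and*
$$\nabla V(t)=0\quad\text{for all }t\in W\text{ near zero}.\tag{5}$$

*(ii) $\sup_{|\theta|\le r}d_n(\theta)\to0$ for some $r>0$.*

*(iii) $\sup_{|\theta|\le r}d^K_n(\theta)\to0$ for some $r>0$.*

*If (i) holds, $K$ is finite on $\mathbf R$, and the errors are unbounded above and below, then (ii) holds for every $r$.*

For the usual designs, (5) has only one solution.

**Theorem 3.4** *Let $1\le p<P$.*

*(a) Suppose that the errors are symmetric, or that some linear form is positive on the support of the limiting design distribution (as it is when one regressor is constant). Then the statements in Theorem 3.3 hold if and only if the errors are normal. Thus, for every non-normal error law and every $r>0$,*
$$\limsup_{n\to\infty}\ \sup_{|\theta|\le r}d_n^K(\theta)>0.$$

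*(b) For any design, suppose that a non-normal law satisfies the statements in Theorem 3.3. Let $k\ge3$ be minimal with $\kappa_k\ne0$. Then $k$ is odd, and $\int z(t'z)^{k-3}d\nu=0$ for all $t\in W$.*

## 4 Non-Normal Errors for Which the Approximation Holds

The possibility left open by Theorem 3.4(b) does occur. Consider the *weighing design*, whose rows cycle through the $2P$ signed standard basis vectors. It describes weighing $P$ objects one at a time, alternating between the two pans of a balance. Here $\nu$ is uniform on these vectors multiplied by $\sqrt P$, and (2) gives
$$V(t)=\frac1P\sum_{j=1}^P\mathcal V_K(\sqrt P\,t_j),\qquad \mathcal V_K(u)=\frac{K''(u)+K''(-u)}2+\frac{(K'(u)+K'(-u))^2}4.\tag{6}$$
We therefore look for distributions with $\mathcal V_K\equiv1$.

Let $k=2l+1\ge3$ and $a_j=\sin(j\pi/k)$ for $1\le j\le l$. Draw signs $\varsigma\in\{-1,1\}^l$ with probabilities proportional to
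$$w(\varsigma)=\prod_{i<j}|\varsigma_ia_i-\varsigma_ja_j|\ \prod_j(1+\varsigma_ja_j)^{1/2},$$
and put $\xi=\sum_j\varsigma_ja_j$. For $0<\rho<1$, let the errors be distributed as
$$\rho(\xi+\xi'-1)+(1-\rho^2)^{1/2}\mathcal N,\tag{7}$$
where $\xi'$ is a copy of $\xi$, $\mathcal N$ is standard normal, and all three are independent. This is a finite normal mixture, so its density is smooth, positive and bounded.

**Theorem 4.1** *Let $k\ge3$ be odd and $0<\rho<1$.*

*(a) The law (7) has mean zero and variance one. It satisfies $\kappa_j=0$ for $3\le j<k$, $\kappa_k=-\rho^k$, and $\mathcal V_K\equiv1$.*

*(b) With these errors and the weighing design, $\sup_{|\theta|\le r}d_n(\theta)\to0$ for every $r$, every $1\le p\le P$ and all critical values. This remains true if $F^*_{n,\theta}(\cdot|p)$ is replaced by its value under normal errors, the excised normal law in equation (12) of LP.*

For $k=3$, the variable $\xi+\xi'-1$ is a standardized binomial with two trials and success probability $1/2+\sqrt3/6$.

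## 5 Remarks and Extensions

**Remark 5.1** For skewed errors the discrepancy is of first order in the omitted coefficient, and it occurs at fixed parameters. Assume Cramér's condition, $P=2$, $p=1$, and a constant first regressor. For fixed $\theta$ let $\eta=\lim B_n^{-1}\theta$. Hold $\eta_1\neq0$ fixed and let $\eta_2\ne0$ be small.

Then $t_2=-\eta_2+O(\eta_2^2)$, $\alpha$ is infinite, and $|\partial_1V(t)|=|\kappa_3|+O(|\eta_2|)$. The quantities $H-I$, $s-1$ and $h$ are $O(|\eta_2|)$. The two limits in Proposition 3.1 are therefore normal with a common variance $1+O(|\eta_2|)$, and their means differ by $h_1+O(\eta_2^2)$. Hence
$$\lim_{n\to\infty}d_n(\theta)=\frac{c_2|\kappa_3\eta_2|}{2\sqrt{2\pi}}+O(\eta_2^2).$$

**Remark 5.2** One could also compare $F_{n,\theta}(\cdot|p)$ directly with the excised normal law of LP. If the first regressor is constant and $1\le p<P$, uniform closeness of these cdfs on a fixed ball again forces normality.

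Indeed, Appendix B applies with $G$ equal to point mass at zero, and yields Cramér's condition. Now fix a small $t\in W$, and use (4) with $t_n=t$ and $\eta^{(n)}[p]=0$. Along a subsequence, both $N[p]$ and $S[p]/\sqrt n$ are conditionally tight. Hence $\partial_1\Lambda(t)=0$ and $\alpha$ is finite. Comparing the lengths of the excised intervals gives $V(t)=1$.

Suppose that $k\ge3$ is minimal with $\kappa_k\ne0$. The leading terms of these two identities give $\int(t'z)^{k-1}d\nu=\int(t'z)^{k-2}d\nu=0$. This is impossible, since one of the exponents is even.

**Remark 5.3** Theorem 3.3 gives a criterion for any given design and error law satisfying Assumptions D and E. We do not claim that (7) exhausts the non-normal solutions of (5). Unbounded regressors and errors without a bounded density are not covered.

## 6 Conclusion

Under Assumptions D and E, normality cannot be weakened at all in Theorem 4.2 of LP once the design has an intercept and $P\ge2$. This is so even if the parameters are confined to an arbitrarily small fixed ball and only the cdfs are compared. Uniformity on all shrinking balls survives exactly under Cramér's condition. Some restriction on the design is needed for the characterization of normality, since the weighing design admits exceptional laws of every order allowed by Theorem 3.4(b).

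## A Proof of Proposition 3.1

In all appendices, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. We use two consequences of the assumptions.

First, the sample contains at least $cn$ disjoint *blocks* of $P$ indices, each satisfying $\sum_{i\in\text{block}}(z_i'u)^2\ge c|u|^2$. To find them, take rows near $P$ linearly independent points of $\operatorname{supp}\nu$.

Second,
$$f=\lambda f_0+(1-\lambda)f_1,\tag{8}$$
where $0<\lambda<1$, $f_1$ is a density, and $f_0$ is a bounded density with compact support and mean zero. To get $f_0$, truncate $f$ and reweight one half-line.

Let $\tilde{\Pr}$ and $\tilde E$ refer to independent errors with densities $f(y)\exp(t_n'z_iy-K(t_n'z_i))$. If $t_0$ is small, or if $K$ is finite everywhere, these densities are uniformly bounded in $L_2$ and are at least $cf_0$. In both cases, also $\tilde Ee^{\gamma|\epsilon_i|}\le C$ for some $\gamma>5\beta$. Put
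$$e=\epsilon-Z\nabla\Lambda_n(t_n),\quad s_n^2=V_n(t_n),\quad D=\frac{|e|^2-ns_n^2}{\sqrt n},\quad R=\sqrt n(\hat\sigma-s_n).$$
Then $\tilde EN=0$, $\tilde ED=0$, and
$$(n-P)\hat\sigma^2=|e|^2-|N|^2=ns_n^2+\sqrt nD-|N|^2.\tag{9}$$
By Lyapunov's theorem, $(N,D)$ converges under $\tilde{\Pr}$ to a centered normal vector $(N^\circ,D^\circ)$. It is non-degenerate because the errors have a density. We have $\operatorname{Cov}(N^\circ)=H$ and, by (3), $\operatorname{Cov}(N^\circ,D^\circ)=\nabla V(t)$.

The density of $N$ *on an event* $E$ means the density of $\tilde{\Pr}(N\in\cdot\,,E)$. Statements about densities hold up to null sets.

**Lemma A.1** *For every interval $I$, the density of $N$ on $\{D\in I\}$ converges locally uniformly to that of $N^\circ$ on $\{D^\circ\in I\}$.*

**Proof:** Let $\varphi_i(a,b)=\tilde E\exp(\mathrm ia\epsilon_i+\mathrm ibe_i^2)$. The minorant $cf_0$ gives $1-|\varphi_i(a,0)|^2\ge c\min(a^2,1)$. Symmetrization and the inequality $1-\cos(x+y)\ge(1-\cos x-y^2)/2$ then give
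$$1-|\varphi_i(a,b)|^2\ge c\min(a^2,1)-Cb^2.$$

Fix $v$. The modulus of $\tilde E\exp(\mathrm iu'N+\mathrm ivD)$ is $\prod_i|\varphi_i(z_i'u/\sqrt n,v/\sqrt n)|$. The product over all blocks but two is at most $C\exp(-c\min(|u|^2,n))$. By the Plancherel and Cauchy–Schwarz relations, the product over the two remaining blocks has integral at most $Cn^{P/2}$. So the characteristic function converges in $L_1(du)$.

Let $q_n$ be the density of $N$. Fourier inversion shows that $q_n(y)\tilde E(e^{\mathrm ivD}|N=y)$ converges uniformly in $y$ to its normal counterpart. The continuity theorem, applied along convergent sequences $y_n$, completes the proof. □

**Lemma A.2** *For $k\ge0$ and $L\ge1$, the density of $N[\neg p]$ is at most $Ce^{-\gamma k/5}$ on $\{R\ge k\}$, and at most $C/L^2$ on $\{|N|+|D|>L\}$. For $p=P$, the bounds apply to the probabilities of these events.*

**Proof:** Split the sample into two parts, each containing about half of the blocks. The contribution of either part to $N[\neg p]$ has a uniformly bounded density. This follows from the preceding Fourier bound with $v=0$ and $u\in W$, using $P-p$ suitable rows from each of the last two blocks. By independence, it suffices to cover each event by two events that depend on one part only and whose probabilities obey the stated bound. For the second event, Chebyshev's inequality does this.

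For the first event, let $\bar e$ be either part of $e$, and let $m^2=\tilde E|\bar e|^2\ge cn$. For $r\ge0$ put $y=m+r$ and $u=\gamma/(2y)$. Since $ue_i^2\le\gamma|e_i|/2$ when $|e_i|\le y$,
$$\tilde E\exp\big(ue_i^2\mathbf 1\{|e_i|\le y\}\big)\le\exp(u\tilde Ee_i^2+Cu^2).$$
Consequently,
$$\tilde{\Pr}(|\bar e|\ge m+r)\le Cne^{-\gamma y}+e^{-u(y^2-m^2)+Cnu^2}\le Ce^{-\gamma r/2}.$$
By (9), $R\ge k$ implies $|e|\ge\sqrt ns_n+0.9k-1$. For $k\ge2$, one of the parts then satisfies $|\bar e|\ge m+0.45k-1/2$, which gives the bound. Smaller $k$ are absorbed in $C$. □

**Proof of Proposition 3.1:** By (4), $T_j=N_j/\hat\sigma$ for $j>p$, and $T_p=(N_p-\alpha_n)/\hat\sigma$. The likelihood ratio $d\Pr/d\tilde{\Pr}$ is proportional to $\exp(-\sqrt n\,t_n'N)$. As a function of $A$, the probability $\Pr(N[p]\in A,\hat p=p)$ is therefore proportional to
$$\tilde E\big[w_n(N[\neg p],\hat\sigma)\,\mathbf 1\{|N_p-\alpha_n|\ge c_p\hat\sigma,\ N[p]\in A\}\big].\tag{10}$$
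Here
$$w_n(y,\sigma)=C_n\prod_{j>p}e^{-\sqrt n\,t_{n,j}y_j}\mathbf 1\{|y_j|<c_j\sigma\},$$
with $C_n$ chosen so that $\int w_n(y,s_n)dy=1$.

For $a,\sigma>0$ and $\delta\ge0$,
$$e^{a\delta}\le\frac{\sinh(a(\sigma+\delta))}{\sinh(a\sigma)}\le e^{a\delta}(1+\delta/\sigma).$$
It follows that $w_n(y,s_n+r/\sqrt n)\,dy$ converges weakly to $e^{\beta r}\omega_s$ for every real $r$. For $r\ge0$ its mass is at most $e^{\beta_nr}(1+r)^P$, where $\beta_n=\sum_jc_j|t_{n,j}|\to\beta$.

Split the range of $R$ into $(-\infty,0)$ and the intervals $[k-1,k)$, $k\ge1$. By Lemma A.2, the event $\{|N|+|D|>L\}$ contributes to (10) at most
$$C\sum_{k\ge0}e^{\beta_nk}(1+k)^P\min(e^{-\gamma k/5},L^{-2}).$$
This tends to zero as $L\to\infty$, uniformly in large $n$.

Where $|N[p]|$, $|N[\neg p]|$ and $|D|$ are at most $L$, (9) gives $R=D/(2s)+o(1)$ uniformly. Partition $[-L,L]$ into short intervals for $D$, and apply Lemma A.1 and the monotonicity of $w_n$ in $\sigma$. Refining the partition shows that the density of this part of (10) converges boundedly and almost everywhere. Letting $L\to\infty$, we find that the density of (10) converges in $L_1$ to
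$$\mathbf 1\{|u_p-\alpha|\ge c_ps\}\int\phi_H(u,y)\,E\big(e^{\beta D^\circ/(2s)}\,\big|\,N^\circ=(u,y)\big)\,\omega_s(dy).$$
Tilting a normal vector by $e^{\beta D^\circ/(2s)}$ shifts the mean of $N^\circ$ by $h$. The limit is thus a positive multiple of $g_{s,h}$.

For $\hat p^*$, repeat the argument with $\hat\sigma$ and $s_n$ replaced by one in (10) and in the normalization of $w_n$. □

## B Errors Without an Exponential Moment

We prove that (iii) implies (i) in Theorem 3.2. Suppose that (iii) holds and Cramér's condition fails.

The idea is as follows. One large error makes it easy to accept the hypotheses, because it also inflates $\hat\sigma$. But (iii) will imply that acceptance is equally likely, on an exponential scale, without such inflation.

Both selection events have positive probability for large $n$ whenever $\theta^{(n)}\to0$. Indeed, by (8) all errors come from $f_0$ with positive probability. After rescaling, Proposition 3.1 applies to $f_0$, with $t_n$ as constructed in Appendix C.

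**Step 1: Choice of scales.** Let $q(y)=\Pr(|\epsilon_1|>y)$ and $\psi(y)=-\log(y^2q(y))$. The function $\psi$ is continuous and tends to infinity, and $\liminf\psi(y)/y=0$. Choose $y_0$ with $\psi\ge1$ on $[y_0,\infty)$.

For small $\rho>0$, let $y_1$ be the first $y\ge y_0$ with $\psi(y)\le\rho y$. Let $x$ minimize $\psi$ on $[y_1,\infty)$, and put $b=\psi(x)\le\rho x$. Letting $\rho\to0$ gives a sequence with $x\to\infty$, $b\to\infty$, $b/x\to0$ and
$$q(y)\le y^{-2}e^{-b\min(y/x,1)}\quad(y\ge y_0),\qquad q(x)=x^{-2}e^{-b}.\tag{11}$$
Take $n=\lceil x^2/(Mb)\rceil$, with a constant $M$ to be fixed shortly. Then
$$x/n\to0,\qquad x^2/n\to\infty,\qquad n/b\to\infty,\qquad nq(x)=e^{-b(1+o(1))}.$$
We pass to subsequences freely. Put $U=(S_p,\dots,S_P)/x$, with coordinates $U_p,\dots,U_P$, and $\Sigma=\sqrt n\hat\sigma/x$.

Let $\bar\epsilon_i=\epsilon_i\mathbf 1\{|\epsilon_i|\le x\}$. Split the range at $x/b$ and integrate by parts using (11). For $0<\delta<1$ this gives
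$$E\big[\bar\epsilon_1^2e^{(1-\delta)b|\bar\epsilon_1|/x}\big]\le e+1+\int_{x/b}^x\Big(\frac2y+\frac bx\Big)e^{-\delta by/x}dy\le C_\delta,\tag{12}$$
where $C_\delta=4+3/\delta$. Also $|E\bar\epsilon_1|\le1/x$. Thus
$$\log Ee^{u\bar\epsilon_1}\le(1+C_\delta)b^2/x^2\qquad\text{for }|u|\le(1-\delta)b/x.\tag{13}$$

Let $z^\circ$ maximize $|z_P|$ on $\operatorname{supp}\nu$, and put $w=|z_P^\circ|$. Apply Chernoff's inequality to $\sum_iz_{i,P}\bar\epsilon_i$ with parameter $(1-2\delta)b/(wx)$. For $\delta<1/2$ we obtain
$$\Pr\big(|U_P|>w+c_P/4,\ \max_i|\epsilon_i|\le x\big)\le2e^{-\Gamma b},\tag{14}$$
where $\Gamma=(1-2\delta)(1+c_P/(4w))-2(1+C_\delta)/M$. Fix $\delta$ small and then $M$ large, so that $\Gamma>1$.

**Step 2: Choice of parameters.** Let $\delta'>0$ be small in terms of the design and the critical values. By (11), there is a sign $\varsigma$ such that $\Pr(x<\varsigma\epsilon_1\le(1+\delta')x)\ge cq(x)$ along a subsequence. Define
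$$\tau_j=\varsigma z_j^\circ\quad(p<j<P),\qquad\tau_P=\varsigma z_P^\circ\big(1+c_P/(2w)\big).$$
For $a\in\mathbf R$, take $\eta_j=0$ for $j<p$, $\eta_p=-ax/n$, and $\eta_j=-\tau_jx/n$ for $j>p$. These parameters tend to zero. We write $\Pr_a$ when $a$ matters. We have
$$\{\hat p=p\}=A\cap\{|U_p-a|\ge c_p\Sigma\},\qquad A=\{|U_j-\tau_j|<c_j\Sigma\text{ for all }j>p\}.$$

At least $cn$ rows lie within $\delta'$ of $z^\circ$. For such a row $i$, consider the event that $x<\varsigma\epsilon_i\le(1+\delta')x$, that all other errors are at most $x$ in absolute value, and that they contribute at most $\delta'x$ to $|S|$. These events are disjoint, and each has probability at least $cq(x)$. On each of them $|S/x-\varsigma z^\circ|\le C\delta'$ and $\Sigma\ge1-o(1)$, so $A$ occurs. Hence $\Pr(A)\ge cnq(x)$.

Next we bound $(U,\Sigma)$. Two errors exceed $x$ in absolute value with probability at most $(nq(x))^2$. One exceeds $Lx$ with probability at most $nq(x)/L^2$. For large $L$, the events $\{|Z'\bar\epsilon|>Lx\}$ and $\{|\bar\epsilon|>Lx\}$ have probability at most $e^{-2b}$. For the first, use (13). For the second, (12) gives $E\exp(b|\bar\epsilon|^2/(2x^2))\le C$. So there is an $L$ with
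$$\Pr(A,\ |U|\le L,\ \Sigma\le L)\ge\tfrac12\Pr(A)\ge e^{-b(1+o(1))}.\tag{15}$$
The event on the left implies $\hat p=p$ whenever $|a|\ge(1+c_p)L$.

The law of $U_p$ given $\{|T_j^*|<c_j\text{ for all }j>p\}$ does not depend on $a$. Along a subsequence it converges to a law $G$ on $[-\infty,\infty]$. Conditioning further on $\hat p^*=p$ removes an interval around $a$ of length $2c_p\sqrt n/x\to0$. If $a$ is not an atom of $G$, the limit is therefore still $G$. By (iii) and the last row of (1), the law of $U_p$ given $\hat p=p$ also converges to $G$.

Taking $a$ large, (15) shows that $G([-L,L])\ge1/2$. Fix a real point $v$ in the support of $G$. For every non-atom $a$ and every $\delta>0$,
$$\liminf\ {\Pr}_a(|U_p-v|<\delta\mid\hat p=p)>0.\tag{16}$$

**Step 3: A rate function.** A *weak large deviation principle* with speed $b$ and lower semicontinuous rate $I$ consists of two bounds on $b^{-1}\log\Pr(\cdot)$. On open sets its lower limit is at least $-\inf I$. On compact sets its upper limit is at most $-\inf I$. Every sequence of laws on a second countable space satisfies such a principle along a subsequence (Dembo and Zeitouni, 1998, Lemma 4.1.23).

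**Lemma B.1** *Along a subsequence, $(U,\Sigma)$ satisfies a weak large deviation principle with speed $b$ and a rate $I$ having the following property. There is a constant $C_0$ such that, whenever $I(u,s)<\infty$, some vector $g$ satisfies*
$$I(u+h,s)\le I(u,s)+g'h+C_0|h|^2\quad\text{for all }h.\tag{17}$$
*Moreover, $\max_i|\epsilon_i|\le C(1+x\Sigma)$ on events $\Omega_n$ with $b^{-1}\log\Pr(\Omega_n^c)\to-\infty$.*

**Proof:** Realize the mixture (8), and let $J$ be the set of indices drawn from $f_0$. Let $\Omega_n$ be the event that $n^{-1}\sum_{i\in J}z_iz_i'$ is within $(b/n)^{1/4}$ of $\lambda$ times the identity. Hoeffding's inequality gives $\Pr(\Omega_n^c)\le Ce^{-c\sqrt{nb}}$.

The residual vector $\epsilon-ZS/n$ has norm at most $x\Sigma$. Restricting it to $J$ shows that $c\sqrt n\,|S/n|\le C\sqrt n+x\Sigma$ on $\Omega_n$. This proves the last assertion.

Write $U=U^0+U^1$, where $U^0$ is the contribution of $J$. Let $\Sigma^1$ be computed with the errors in $J$ set to zero. Then $|\Sigma-\Sigma^1|\le C\sqrt n/x\to0$. Along a subsequence, $(U^1,\Sigma^1)$ satisfies a weak principle with some rate $I^1$.

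Given $J$, the vector $U^0$ is independent of $(U^1,\Sigma^1)$. If $\sigma_0^2$ is the variance of $f_0$, then for each vector $\zeta$, uniformly on $\Omega_n$,
$$b^{-1}\log E(e^{b\zeta'U^0}|J)\to\lambda\sigma_0^2|\zeta|^2/(2M).$$
By the Gärtner–Ellis theorem, $U^0$ satisfies the full large deviation principle conditionally on $J$, uniformly on $\Omega_n$. Its rate is $C_0|u^0|^2$, with $C_0=M/(2\lambda\sigma_0^2)$. The two rates therefore add. Since $U^0$ is exponentially tight, $(U,\Sigma)$ satisfies a weak principle with the lower semicontinuous rate
$$I(u,s)=\min_{u^0}\{C_0|u^0|^2+I^1(u-u^0,s)\}.$$
Adding $h$ to a minimizing $u^0$ gives (17). □

**Step 4: The contradiction.** Let $\bar A=\{(u,s):|u_j-\tau_j|\le c_js\text{ for all }j>p\}$. For $r\ge0$ define
$$m(r)=\min\{I(u,s):(u,s)\in\bar A,\ u_p=v,\ s\le r\}.$$
Call $r>0$ *regular* if neither of $v\pm c_pr$ is an atom of $G$. All but countably many $r$ are regular.

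Let $r$ be regular and $a=v\pm c_pr$. On $\{\hat p=p,\ |U_p-v|<\delta\}$, the pair $(U,\Sigma)$ lies in the compact set $\bar A\cap\{|u_p-v|\le\delta,\ s\le r+\delta/c_p\}$. Apply (16) and the upper bound, and let $\delta\to0$. This gives
$$\limsup b^{-1}\log{\Pr}_a(\hat p=p)\le-m(r).\tag{18}$$
By (15), it follows that $m(r)\le1$ for large regular $r$.

We claim that, for regular $r$,
$$m(r)\le I(u,s)\quad\text{if }(u,s)\in\bar A\text{ and }0<c_ps\le|u_p-v|+c_pr.\tag{19}$$
Choose $a=v\pm c_pr$ on the side of $v$ opposite to $u_p$, so that $|u_p-a|\ge c_ps$. An arbitrarily small change in $u$ makes all inequalities defining $\{\hat p=p\}$ strict. By (17), such a change increases $I$ by an arbitrarily small amount. The lower bound for open sets and (18) now give (19).

Let $r<r'$ be regular with $m(r')<\infty$, and let $(u,s)$ attain $m(r')$. If $s\le r$, then $m(r)=m(r')$. Otherwise change $u_p$ by $\pm c_p(s-r)$, with the sign that makes the linear term in (17) non-positive, and apply (19). In both cases,
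$$m(r)\le m(r')+C_0c_p^2(r'-r)^2.$$
Summing over ever finer partitions of $[r,r']$ by regular points gives $m(r)\le m(r')$. Take $r'$ large and let $r\to0$. Compactness and lower semicontinuity yield $m(0)\le1$.

Thus $I(u,0)\le1$ for some $u$ with $|u_P|=w+c_P/2$. For every $\delta>0$, then,
$$\Pr(|U_P|>w+c_P/4,\ \Sigma<\delta)\ge e^{-b(1+o(1))}.$$
For small $\delta$, Lemma B.1 shows that $\Sigma<\delta$ implies $\max_i|\epsilon_i|\le x$ on $\Omega_n$. Since $\Gamma>1$, this contradicts (14). □

## C Proofs for Section 3.2

We first solve (4) under Cramér's condition. Decrease $t_0$ so that $\Lambda_n(t)\ge|t|^2/4$ for $|t|\le t_0$. If $|\eta[\neg p]|<t_0/4$, the function $\Lambda_n(t)+\eta't$ has an interior minimizer on $W\cap\{|t|\le t_0\}$. This minimizer $t_n$ solves the equations in (4), and $|t_n|\le4|\eta[\neg p]|$.

If $K$ is finite everywhere and the errors are unbounded on both sides, then $K(u)/|u|\to\infty$ as $|u|\to\infty$. Using the blocks, $\Lambda_n(t)/|t|\to\infty$ uniformly in large $n$. Every bounded parameter sequence then has a bounded sequence of solutions $t_n$.

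**Proof of Theorem 3.2:** Assume (i) and let $\theta^{(n)}\to0$. Then $t=0$, so $s=1$ and $h=0$. Proposition 3.1, applied along subsequences, gives $d_n(\theta^{(n)})\to0$. This is (ii). Clearly (ii) implies (iii), and Appendix B shows that (iii) implies (i). □

**Proof of Theorem 3.3:** Assume (i). Since $V(0)=1$, (5) gives $V=1$ on $W$ near zero. Hence $s=1$ and $h=0$ for all parameter sequences in a small ball, and (ii) follows as above. If $K$ is finite on $\mathbf R$, analyticity extends (5) to all of $W$, which gives the final assertion. Again (ii) implies (iii).

Assume (iii). Theorem 3.2 gives Cramér's condition. Fix a small $t\in W$ with $t_j\ne0$ for all $j>p$, and put $\eta^{(n)}=-\nabla\Lambda_n(t)$. Then $|\theta^{(n)}|\le r$, $t_n=t$, $\alpha=0$, and $\omega_s$ is a point mass.

The distance $d_n^K$ is invariant under a common translation, and $B_n[p]$ has a non-singular limit. So Proposition 3.1 forces $g_{s,h}=g_{1,0}$. Comparing supports gives $V(t)=1$. By continuity, $V=1$ on $W$ near zero, and therefore $h[\neg p]=0$.

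Now $g_{1,h}$ and $g_{1,0}$ are restrictions to the same set of two normal densities. These have the same covariance matrix, and their means differ by $h[p]$. Thus $h=0$. Since $\beta>0$, we get $\nabla V(t)=0$, and (5) follows by continuity. □

**Proof of Theorem 3.4:** We start with (b). Since $K$ is analytic near zero and not quadratic, $k$ exists. We have $K'(t'z)-z'\nabla\Lambda(t)=O(|t|^{k-1})$, so (3) gives
$$\nabla V(t)=\frac{\kappa_k}{(k-3)!}\int z(t'z)^{k-3}d\nu+O(|t|^{k-2}).$$
By (5) and homogeneity, the integral vanishes on $W$. Multiplying by $t'$ gives $\int(t'z)^{k-2}d\nu=0$. Since $W\ne\{0\}$, $k$ is odd.

For (a), normal errors give $V\equiv1$. A symmetric law cannot have an odd $k$. If $b'z>0$ on $\operatorname{supp}\nu$, then $\int b'z\,(t'z)^{k-3}d\nu>0$ for odd $k$ and $t\neq0$, contrary to (b). □

## D Proof of Theorem 4.1

We use Crum's formula in the following form (Crum, 1955; Matveev and Salle, 1991, Chapter 2). Suppose that $\varphi_j''=a_j^2\varphi_j$ for $1\le j\le l$, and that the Wronskian $\tau=\operatorname{Wr}(\varphi_1,\dots,\varphi_l)$ does not vanish. Then $\Psi(u,\zeta)=\operatorname{Wr}(\varphi_1,\dots,\varphi_l,e^{\zeta u})/\tau(u)$ satisfies
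$$\partial_u^2\Psi+2(\log\tau)''\Psi=\zeta^2\Psi.\tag{20}$$

Define linear functionals
$$L_j(g)=\sum_{\varsigma=\pm1}\varsigma^{j-1}(1+\varsigma a_j)^{1/2}g(\varsigma a_j),$$
and let $\varphi_j(u)=L_j(\zeta\mapsto e^{\zeta u})$. Since $0<a_1<\dots<a_l<1$, the Vandermonde product $\prod_{i<j}(\varsigma_ja_j-\varsigma_ia_i)$ has sign $\prod_j\varsigma_j^{j-1}$. Expanding the Wronskians therefore gives
$$\tau(u)=\sum_\varsigma w(\varsigma)e^{u\xi(\varsigma)}>0,\qquad\Psi(u,\zeta)=\frac{e^{\zeta u}}{\tau(u)}\sum_\varsigma w(\varsigma)e^{u\xi(\varsigma)}\prod_j(\zeta-\varsigma_ja_j).\tag{21}$$
Here $\tau$ is an $l$-soliton tau function. The cumulant generating function of $\xi+\xi'-1$ is $K_0(u)=2\log(\tau(u)/\tau(0))-u$. Hence the coefficient $2(\log\tau)''$ in (20) equals $K_0''$.

**The differential equation.** We have
$$w(\varsigma)\prod_j(1-\varsigma_ja_j)=w(-\varsigma)\prod_j(1-a_j^2)^{1/2}.$$
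So $\Psi(u,1)$ is a constant multiple of
$$e^u\tau(-u)/\tau(u)=\exp\big((K_0(-u)-K_0(u))/2\big).$$
Inserting this into (20) with $\zeta=1$ gives $\mathcal V_{K_0}\equiv1$.

**The cumulants.** A Wronskian with a repeated column vanishes, so $L_j(\Psi(u,\cdot))=0$ for all $u$ and $j$. Thus $\Psi(0,\cdot)$ and $\partial_u\Psi(0,\cdot)$ are annihilated by all $L_j$. By (21), they are monic polynomials of degrees $l$ and $l+1$. Since $\det(L_j(\zeta^{i-1}))_{i,j\le l}=\tau(0)\ne0$, the annihilated polynomials of degree at most $l+1$ form a two-dimensional space.

Define polynomials $A$ and $B$ by
$$A(\cos\vartheta)=\frac{\cos(k\vartheta/2)}{\cos(\vartheta/2)},\qquad B(\cos\vartheta)=-\frac{\sin\vartheta\,\sin(k\vartheta/2)}{\cos(\vartheta/2)}.$$
In terms of the Chebyshev polynomials $\mathcal T_j$, they are $A=(\mathcal T_{l+1}+\mathcal T_l)/(1+\zeta)$ and $B=\mathcal T_{l+1}-\mathcal T_l$. Their degrees are $l$ and $l+1$, and their leading coefficients agree.

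The point $\zeta=\varsigma a_j$ corresponds to $\vartheta=\pi/2-\varsigma j\pi/k$, and $(1+\zeta)^{1/2}=\sqrt2\cos(\vartheta/2)$. Changing the sign $\varsigma$ leaves $\sin\vartheta$ unchanged, and multiplies both $\cos(k\vartheta/2)$ and $\sin(k\vartheta/2)$ by $(-1)^j$. Hence $L_j(A)=L_j(B)=0$.

Put $m=\partial_u\Psi/\Psi$. We have shown that $m(0,\zeta)=B(\zeta)/A(\zeta)+\text{const}$. For $\zeta=\cosh\chi\to\infty$,
$$\frac{B(\zeta)}{A(\zeta)}=\sinh\chi\,\tanh(k\chi/2)=\sqrt{\zeta^2-1}-(2\zeta)^{-2l}(1+o(1)).\tag{22}$$
By (21), $m(u,\zeta)=\zeta+\sum_{j\ge1}m_j(u)\zeta^{-j}$ for large $\zeta$, so the constant is zero.

Equation (20) reads $\partial_um+m^2=\zeta^2-K_0''$. Comparing coefficients gives the standard recursion
$$2m_1=-K_0'',\qquad2m_{j+1}=-m_j'-\sum_{i=1}^{j-1}m_im_{j-i}.$$
Thus $m_j$ equals $(-1/2)^jK_0^{(j+1)}$ plus a universal polynomial in $K_0'',\dots,K_0^{(j)}$. With $K_0''$ replaced by the constant one, the recursion produces the coefficients of $\sqrt{\zeta^2-1}$. Induction on $j$, using (22), now gives
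$$K_0''(0)=1,\qquad K_0^{(j)}(0)=0\quad(3\le j<k),\qquad K_0^{(k)}(0)=-1.$$
The identity $\mathcal V_{K_0}(0)=1$ then gives $K_0'(0)=0$.

The law (7) has $K(u)=K_0(\rho u)+(1-\rho^2)u^2/2$. Therefore $\mathcal V_K(u)=\rho^2\mathcal V_{K_0}(\rho u)+1-\rho^2=1$, and its cumulants are as claimed. This proves (a).

**Proof of (b).** By (6), $V\equiv1$ on $\mathbf R^P$. Take any bounded parameter sequence. Appendix C supplies bounded $t_n$, and Proposition 3.1 applies along subsequences with $s=1$ and $h=0$. This proves the first assertion.

The columns of the weighing design have disjoint supports. Hence $\partial_j\Lambda_n(t_n)=0$ for $j\le p$, and $H$ is diagonal with its first $p$ entries equal to one. It follows that $N[p]=S[p]/\sqrt n$, and that $g_{1,0}$ is the standard normal density restricted to $|u_p-\alpha|\ge c_p$ and renormalized, where $\alpha=-\lim\sqrt n\,\eta_p^{(n)}$. Normal errors give the same limit, which proves the second assertion. □

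## References

BAHADUR, R. R., AND R. RANGA RAO (1960): "On deviations of the sample mean," *Ann. Math. Statist.*, **31**, 1015–1027.

CHAGANTY, N. R., AND J. SETHURAMAN (1993): "Strong large deviation and local limit theorems," *Ann. Probab.*, **21**, 1671–1690.

CRUM, M. M. (1955): "Associated Sturm–Liouville systems," *Quart. J. Math. Oxford (2)*, **6**, 121–127.

CSISZÁR, I. (1984): "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, **12**, 768–793.

DEMBO, A., AND O. ZEITOUNI (1998): *Large Deviations Techniques and Applications*, 2nd edn. Springer, New York.

FOSS, S., AND D. KORSHUNOV (2007): "Lower limits and equivalences for convolution tails," *Ann. Probab.*, **35**, 366–383.

HIROTA, R. (1971): "Exact solution of the Korteweg–de Vries equation for multiple collisions of solitons," *Phys. Rev. Lett.*, **27**, 1192–1194.

KAGAN, A. M., YU. V. LINNIK, AND C. R. RAO (1973): *Characterization Problems in Mathematical Statistics.* Wiley, New York.

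LEEB, H. (2005): "The distribution of a linear predictor after model selection: conditional finite-sample distributions and asymptotic approximations," *J. Statist. Plann. Inference*, **134**, 64–89.

LEEB, H., AND B. M. PÖTSCHER (2000): "The finite-sample distribution of post-model-selection estimators, and uniform versus non-uniform approximations," working paper, March 2000. Published in *Econometric Theory*, **19** (2003), 100–142. Numbering refers to the working paper.

LOUTSENKO, I. M., AND V. P. SPIRIDONOV (2007): "A critical phenomenon in solitonic Ising chains," arXiv:0704.3173.

MATVEEV, V. B., AND M. A. SALLE (1991): *Darboux Transformations and Solitons.* Springer, Berlin.

PANIGRAHI, S. (2023): "Carving model-free inference," *Ann. Statist.*, **51**, 2318–2341.

PÖTSCHER, B. M. (1991): "Effects of model selection on inference," *Econometric Theory*, **7**, 163–185.

SEN, P. K. (1979): "Asymptotic properties of maximum likelihood estimators based on conditional specification," *Ann. Statist.*, **7**, 1019–1033.

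TIAN, X., AND J. TAYLOR (2018): "Selective inference with a randomized response," *Ann. Statist.*, **46**, 679–710.

TIBSHIRANI, R. J., A. RINALDO, R. TIBSHIRANI, AND L. WASSERMAN (2018): "Uniform asymptotic inference and the bootstrap after model selection," *Ann. Statist.*, **46**, 1255–1287.
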